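# The output of multi-sender decoupling: a one-shot decomposition and its quantum Gaussian limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $k$ senders apply independent unitary 2-designs to their shares of a finite dimensional state, after which a joint map acts. The multi-sender decoupling theorem of Chakraborty, Nema and Sen gives a sufficient condition for the output to be close to the ideal product state. We describe the output also when it is not close.

In the one-shot setting we split the output into a deterministic operator and a random operator that is nearly orthogonal to the ideal state, with errors controlled by smooth entropies. This gives two-sided bounds on the decoupling error.

Our main theorem concerns channels in the iid setting, with local rates within $O(\sqrt n)$ of any boundary point of the decoupling region. Under a non-degeneracy condition, the pair (output, ideal state) becomes interconvertible with an explicit pair of states of a system of oscillators and classical Gaussian variables. This determines the limit of every uniformly continuous distinguishability measure, including the purified distance to the product of the true marginals. That limit can differ from its commutative formula already for one sender. For covariant channels, such as local partial traces, no choice of local unitaries has a better limit in trace distance or purified distance.

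## 1 Introduction

Decoupling reduces quantum coding problems to the removal of correlations with a reference system. Extending the single sender theorem of Dupuis [1], Chakraborty, Nema and Sen [2] let $k$ senders apply independent random unitaries before a common completely positive map. They bounded the mean trace distance to the ideal state by Rényi 2-entropies, with one term for each nonempty set of senders.

Their bound was not smooth, and the simultaneous smoothing conjecture that would have repaired this is false [3]. Colomer and Winter [4], Cheng, Gao and Berta [5], and Sen [6] avoided the conjecture by telescoping. They obtained Rényi and smooth bounds that give the expected first-order region. These are upper bounds on one error measure, and they add up the contributions of the different sets of senders.

More is known for one sender. Shen, Gao and Cheng [7] found the second-order rate for the partial trace in trace distance. Sharper one-shot bounds and error exponents appear in [8–12]. The purified distance to the product of the *true* marginals is more delicate. It leads to the partially smoothed entropies of [13], whose second-order term was computed for pure states by Abdelhadi and Renes [14]. Berta, Cheng and Tomamichel [15] study second-order expansions of privacy amplification under $f$-divergence criteria.

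We determine the output itself rather than one of its distances from the ideal state.

* **One shot.** Theorem 3.1 describes the deterministic and random parts of the output for every completely positive map with a normalised Choi state. Corollary 3.2 bounds the trace distance from both sides by one quantity, with coefficient one and dimension-free additive terms.
* **Main theorem.** Fix $k$, take channels in the iid setting, and let the rates approach any boundary point at scale $\sqrt n$. Exclude only the case of a tight constraint whose variance and second-order rate both vanish. Theorem 4.1 shows that
$$(\text{output},\ \text{ideal state})\ \longrightarrow\ \big(\Gamma\oplus(1-p),\ \Omega\oplus0\big),$$
in the sense that channels convert each pair into the other with vanishing error. Here $\Omega$ is the Gaussian state of the fluctuations of the ideal state. The operator $\Gamma\le\Omega$ is the part of $\Omega$ on which a correlated Gaussian vector lies in a polyhedron, and $p=\operatorname{Tr}\Gamma$.

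The trace distance sees only the number $p$. The fidelity tends to $F(\Gamma,\Omega)$, which can depend on the oscillators (Proposition 5.2). We know of no earlier determination of this limit for general mixed states, even for $k=1$.

Several tools are borrowed. The joint treatment of state and channel is from Cheng, Dupuis and Gao [8], and the expansion over subsets is from [4, 5]. State-dependent modular flows and their commutation rules are due to Li, Lin, McGreevy and Shi [16]. The Gaussian system is that of the quantum central limit theorem [17] and of quantum local asymptotic normality [18], from which we also take the notion of convergence.

### 1.1 Organisation of the Paper

Section 2 collects definitions and facts. Section 3 proves the one-shot theorem, and Section 4 proves the limit theorem. Section 5 gives consequences for error measures and for the multiple access channel. Section 6 lists open problems.

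## 2 Preliminaries

### 2.1 Notation

All systems are finite dimensional, except the one in Section 2.3. Logarithms are natural, and functions of positive operators are taken on their supports. For a vector $\varphi$, we write $\varphi^B$ for the marginal of $|\varphi\rangle\langle\varphi|$ on $B$. The fidelity is $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$, and the purified distance is $\sqrt{1-F^2}$. For $I\subseteq[k]$ we write $X_I=\bigotimes_{i\in I}X_i$, $X=X_{[k]}$ and $h(I)=\sum_{i\in I}h_i$.

A *decoupling problem* consists of a state $\rho^{A_1\cdots A_kR}$ with $d_i=|A_i|\ge2$, and a completely positive map $\mathcal T^{A_1\cdots A_k\to E}$ whose Choi operator $\omega^{A_1'\cdots A_k'E}$ has unit trace. For $U=\bigotimes_iU_i$ put
$$O_U=\mathcal T(U\rho U^\dagger),\qquad \sigma=\rho^R\otimes\omega^E,\qquad \varepsilon=\tfrac12\mathbb E\|O_U-\sigma\|_1 .$$
The $U_i$ are independent unitary 2-designs unless stated otherwise.

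Let $X_i=A_iA_i'$ and $Y=RE$. The *joint state* is $\tau^{XY}=\rho\otimes\omega$, and $\psi\in XYP$ is a purification of it. We restrict $Y$ to the support of $\sigma=\tau^Y$.

With $\Phi_i$ the standard maximally entangled unit vector on $X_i$, let $v_i=d_i(U_i^\dagger\otimes1)\Phi_i$ and $v_I=\bigotimes_{i\in I}v_i$. For $\varphi\in XYP$ put $\varphi_U=\langle v_{[k]}|\varphi\rangle\in YP$. Then
$$O_U=(\psi_U)^Y,\qquad \mathbb E\,|v_I\rangle\langle v_I|=1 .\tag{1}$$
The second identity needs only independent 1-designs.

### 2.2 Entropic Quantities

For nonempty $I$, view $\varphi\in XYP$ as a matrix with rows indexed by $X_IY$. Define the dual norms
$$g_I(\varphi)=\|\sigma^{-1/2}\varphi\|_\infty,\qquad b_I(\varphi)=\|\sigma^{1/2}\varphi\|_1 .$$
Thus $g_I(\varphi)^2$ is the least $\gamma$ with $\varphi^{X_IY}\le\gamma\,1\otimes\sigma$. The numbers $-2\log g_I$ and $2\log b_I$ are the conditional min-entropy and max-entropy relative to $\sigma$. Both norms are multiplicative under tensor products and invariant under isometries on the $X_i$. Their smooth versions are the norms
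$$\mathsf g_I(\varphi)=\inf_{\varphi'}\big(\|\varphi-\varphi'\|+g_I(\varphi')\big),\qquad \mathsf g=\sum_{I\ne\emptyset}2^{|I|}\mathsf g_I,$$
$$\mathsf b(\chi)=\inf\Big\{\|\chi_0\|+\sum_{I\ne\emptyset}b_I(\chi_I)\ :\ \chi=\chi_0+\sum_{I\neq\emptyset}\chi_I\Big\}.$$

For any state $\tau^{XY}$ with $\tau^Y=\sigma$, put
$$H_I=H(X_I|Y)_\tau,\qquad \iota_I=\log\tau^{X_IY}-\log\sigma+H_I,\qquad V_{IJ}=\operatorname{Re}\operatorname{Tr}[\tau\iota_I\iota_J],$$
$$D_I=\operatorname{Tr}_X[\iota_I\tau]=\operatorname{Tr}_{X_I}\big[\tau^{X_IY}\log\tau^{X_IY}\big]-\sigma\log\sigma+H_I\sigma .$$
The operator $D_I$ on $Y$ is Hermitian and traceless.

### 2.3 The Gaussian System

Write $\sigma=\sum_jp_j|j\rangle\langle j|>0$. Let $\mathfrak h$ be the real space of Hermitian $a$ with $\operatorname{Tr}\sigma a=0$, and let $\mathfrak h_0$ consist of those that commute with $\sigma$. Let $a_0\in\mathfrak h_0$ be the block-diagonal part of $a$ with respect to the eigenspaces of $\sigma$. The Gaussian system has two parts:

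* centred classical Gaussian variables $G_a$, $a\in\mathfrak h_0$, with covariance $\operatorname{Tr}\sigma aa'$;
* for each pair with $p_j>p_l$, an oscillator with annihilation operator $c_{jl}$, in the thermal state with Boltzmann ratio $p_l/p_j$.

Call its algebra $\mathcal M=L^\infty\,\bar\otimes\,B(\mathrm{Fock})$ and its state $\Omega$. We identify normal functionals with their densities. The operators
$$W(a)=\exp i\Big(G_{a_0}+\sum_{p_j>p_l}\sqrt{p_j-p_l}\,\big(a_{jl}c_{jl}+a_{lj}c_{jl}^\dagger\big)\Big),\qquad a\in\mathfrak h,$$
generate $\mathcal M$. They satisfy
$$W(a)W(a')=e^{-i\operatorname{Im}\operatorname{Tr}\sigma aa'}W(a+a'),\qquad \Omega(W(a))=e^{-\frac12\operatorname{Tr}\sigma a^2},$$
and $\Omega^{it}W(a)\Omega^{-it}=W(\sigma^{it}a\sigma^{-it})$. Analytic continuation in $t$ gives
$$\operatorname{Tr}\big[\Omega^{1/2}W(a)\Omega^{1/2}W(a')\big]=\exp\big(-\tfrac12\operatorname{Tr}\sigma a^2-\tfrac12\operatorname{Tr}\sigma a'^2-\operatorname{Tr}\sigma^{1/2}a\sigma^{1/2}a'\big).\tag{2}$$

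The *Le Cam distance* $\Delta$ between pairs $(\alpha_0,\alpha_1)$ and $(\beta_0,\beta_1)$ is the infimum of those $\delta$ for which channels $\Lambda,\Lambda'$ exist with
$$\|\Lambda\alpha_j-\beta_j\|_1\le\delta,\qquad\|\Lambda'\beta_j-\alpha_j\|_1\le\delta\qquad(j=0,1).$$
It satisfies the triangle inequality.

### 2.4 Useful Facts

**Fact 2.1** (Powers–Størmer). For $S,\sigma\ge0$, the projector $T$ onto the positive part of $S-\sigma$ satisfies $\operatorname{Tr}(1-T)S+\operatorname{Tr}T\sigma\le F(S,\sigma)$.

**Fact 2.2** [19]. If $I(A:C|B)=0$, then $B=\bigoplus_jB_j^L\otimes B_j^R$ and the state is $\bigoplus_jq_j\,\alpha_j^{AB_j^L}\otimes\beta_j^{B_j^RC}$.

**Fact 2.3.** For a faithful state $\sigma$, let $\langle x,y\rangle_\sigma=\operatorname{Tr}[\sigma^{-1/2}x^\dagger\sigma^{-1/2}y]$. Then $\|x\|_1\le\|x\|_\sigma$ and $\|\sigma^{1/2}B\sigma^{1/2}\|_\sigma\le\|B\|_\infty$. A channel $\Lambda$ with $\Lambda\sigma$ faithful is a contraction from $\|\cdot\|_\sigma$ to $\|\cdot\|_{\Lambda\sigma}$. Its adjoint is the Petz recovery channel $\mathcal R$, and $\mathcal R\Lambda\sigma=\sigma$. Expanding the square gives the known bound (see [20])
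$$\|x-\mathcal R\Lambda x\|_\sigma^2\le\|x\|_\sigma^2-\|\Lambda x\|^2_{\Lambda\sigma}.$$
On $\mathcal M$ we use the same norm, $\|\Omega^{1/2}B\Omega^{1/2}\|_\Omega=\|\Omega^{1/4}B\Omega^{1/4}\|_2$.

**Fact 2.4.** Let $\xi$ be a unit vector with $\xi^Y=\sigma$, and let $H=H(X_I|Y)_\xi$ and $\delta>0$. Then $\xi^{\otimes n}$ is within $C/(\delta\sqrt n)$ of a vector with $g_I\le e^{-nH/2+n\delta}$ and $b_I\le e^{nH/2+n\delta}$. The constant $C$ depends only on the dimensions.

To see this, apply the $\delta$-typical projector of $\xi^{X_IY}$ and then that of $\sigma$, and use Chebyshev's inequality.

## 3 The One-Shot Multi-Sender Decoupling Theorem

**Theorem 3.1.** Let $\psi=\varphi+\chi$ be any splitting, and put $S_U=(\chi_U)^Y\ge0$. Then $\mathbb ES_U=\chi^Y$, and
$$\mathbb E\big\|O_U-(\sigma-\chi^Y)-S_U\big\|_1\le(1+\|\chi\|)\,\mathsf g(\varphi),\tag{3}$$
$$\mathbb E\,F(S_U,\sigma)\le\mathsf b(\chi).\tag{4}$$
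Moreover,
$$\mathbb E\,F(O_U,\sigma)\le F(\varphi^Y,\sigma)+\mathsf b(\chi),\qquad \varepsilon\ge1-\|\varphi\|^2-2\|\varphi\|\sqrt{\mathsf b(\chi)}-\mathsf b(\chi).\tag{5}$$
Inequalities (4) and (5) hold even for independent 1-designs.

The choice $\chi=0$ gives a smooth min-entropy form of the multi-sender theorem, of the kind proved in [4, 6]. Other choices describe what remains when decoupling fails.

**Proof.** The formula for $\mathbb ES_U$ follows from (1).

*Proof of (3).* Let $C_U$ be the sign of the Hermitian operator inside the norm. Put
$$M=\mathbb E\big[(|v_{[k]}\rangle\langle v_{[k]}|-1)\otimes C_U\big]=\sum_{I\ne\emptyset}M_I,\qquad M_I=\mathbb E\Big[\bigotimes_{i\in I}(|v_i\rangle\langle v_i|-1)\otimes C_U\Big].$$
We have $|\psi\rangle\langle\psi|-|\chi\rangle\langle\chi|=|\varphi\rangle\langle\psi|+|\chi\rangle\langle\varphi|$. Hence the left side of (3) equals
$$\langle\psi|M|\varphi\rangle+\langle\varphi|M|\chi\rangle\le(1+\|\chi\|)\|M\varphi\|.$$
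By (1), $M_I$ is a signed sum of $2^{|I|}$ contractions, so $\|M_I\|_\infty\le2^{|I|}$.

Let $(B_\alpha)$ be an orthonormal basis of the traceless Hermitian operators on $A_i$. Then
$$|v_i\rangle\langle v_i|-1=d_i\sum_{\alpha,\beta}o_{\alpha\beta}(U_i)\,B_\beta\otimes B_\alpha^T,\qquad o_{\alpha\beta}(U_i)=\operatorname{Tr}[U_i^\dagger B_\alpha U_iB_\beta].$$
By Schur orthogonality, the real functions $\sqrt{d_i^2-1}\,o_{\alpha\beta}$ are orthonormal under a 2-design. By independence, so are their products over $i\in I$. Bessel's inequality for the operator-valued function $C_U$ therefore gives
$$\operatorname{Tr}_{X_I}M_I^2\le\prod_{i\in I}\frac{d_i^2}{d_i^2-1}\;\mathbb E\,C_U^2\le(4/3)^{|I|}.$$
For any $\varphi'$ it follows that
$$\|M_I\varphi'\|^2\le g_I(\varphi')^2\operatorname{Tr}[(1\otimes\sigma)M_I^2]\le(4/3)^{|I|}g_I(\varphi')^2.$$
Thus $\|M_I\varphi\|\le2^{|I|}\mathsf g_I(\varphi)$, and summing over $I$ proves (3).

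*Proof of (4).* The quantity $F(S_U,\sigma)=\|\sigma^{1/2}\chi_U\|_1$, with the matrix taken across $Y:P$, is a seminorm in $\chi$. A summand $\chi_0$ contributes at most $\|\chi_0\|$ in expectation. For a summand $\chi_I$, take the Schmidt decomposition $\sigma^{1/2}\chi_I=\sum_js_j\,\alpha_j\otimes\beta_j$ across $X_IY:X_{I^c}P$. By (1) and Cauchy–Schwarz, its contribution is at most
$$\sum_js_j\,\mathbb E\big[\|\langle v_I|\alpha_j\rangle\|\,\|\langle v_{I^c}|\beta_j\rangle\|\big]\le\sum_js_j=b_I(\chi_I).$$

*Proof of (5).* The first inequality follows from the same seminorm property, (4), and concavity of $F$. For the second, let $T_U$ be the projector of Fact 2.1. Put $x=\mathbb E\operatorname{Tr}(1-T_U)S_U$ and $y=\mathbb E\operatorname{Tr}T_U\sigma$, so that $x+y\le\mathsf b(\chi)$. Since $\mathbb E\operatorname{Tr}O_U=1$,
$$\varepsilon\ge\mathbb E\operatorname{Tr}T_U(O_U-\sigma)=1-\mathbb E\|(1-T_U)\psi_U\|^2-y\ge1-(\|\varphi\|+\sqrt x)^2-y.\qquad\square$$

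Orthogonal projection provides a canonical splitting.

**Corollary 3.2.** Let $J(s)=\min\{\|\psi-\varphi\|^2: g_I(\varphi)\le s\text{ for all }I\neq\emptyset\}$. For $0<\eta\le1$,
$$J(1/\eta)-2\sqrt\eta\ \le\ \varepsilon\ \le\ J(\eta)+3^k\eta .$$

**Proof.** Let $\varphi$ attain $J(s)$ and put $\chi=\psi-\varphi$. Since $\varphi$ is the projection of $\psi$ onto a convex set containing $0$, we have $\|\varphi\|,\|\chi\|\le1$. Also $\mathsf g(\varphi)\le3^ks$. Hence (3) gives $\varepsilon\le\|\chi\|^2+3^ks$, and we take $s=\eta$.

The norm dual to $\max_Ig_I$ is the infimal convolution of the $b_I$, which is at least $\mathsf b$. The projection $\varphi$ maximises $\operatorname{Re}\langle\cdot|\chi\rangle$ over the feasible set, so
$$s\,\mathsf b(\chi)\le\operatorname{Re}\langle\varphi|\chi\rangle\le\|\varphi\|-\|\varphi\|^2\le\tfrac14 .$$
Moreover $1-\|\varphi\|^2=\|\chi\|^2+2\operatorname{Re}\langle\varphi|\chi\rangle\ge J(s)$. Now use (5) with $s=1/\eta$. $\square$

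## 4 The Gaussian Limit of the Output

### 4.1 Statement

Call a bipartite state on $\tilde X\tilde Y$ *flat* if it is proportional to a projector and its marginal on $\tilde Y$ is maximally mixed.

An *iid decoupling problem* is a sequence of decoupling problems in which the maps are channels and the joint states are, up to isometries on each sender's system,
$$\tau^{\otimes n}\otimes\kappa_{1,n}\otimes\cdots\otimes\kappa_{k,n}.$$
Here $\tau^{X_1\cdots X_kY}$ is a fixed state, and each $\kappa_{i,n}$ is flat on $\tilde X_i\tilde Y_i$. Sender $i$ holds $X_i^n\tilde X_i$, and the output system is $Y^n\tilde Y_1\cdots\tilde Y_k$. The *rate* of sender $i$ is $h_{i,n}=H(\tilde X_i|\tilde Y_i)$. We assume
$$h_{i,n}=nr_i+\sqrt n\,z_i+o(\sqrt n).$$

Two basic cases are the following. Their combination, with $\tau=\rho\otimes\omega$, is also covered.

1. The state is $\rho^{\otimes n}$. Sender $i$ embeds her share in $C_iC_i'$, and the channel discards each $C_i'$. Then $\tau=\rho$ and $h_{i,n}=\log|C_i'|-\log|C_i|$.
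2. The channel is $\mathcal T^{\otimes n}$. Sender $i$ inputs a $q_i$-dimensional system maximally entangled with the reference, together with a maximally mixed system of dimension $e_i'$. Then $\tau=\omega$ and $h_{i,n}=\log e_i'-\log q_i$.

From now on $\psi$, $\sigma$, $H_I$, $V_{IJ}$ and $D_I$ refer to the single-copy state $\tau$. The ideal state of the $n$-th problem is $\sigma_n=\sigma^{\otimes n}\otimes\pi$, with $\pi$ maximally mixed. Let $\kappa_n$ purify $\bigotimes_i\kappa_{i,n}$. Flatness gives
$$g_I(\kappa_n)=e^{-h_n(I)/2},\qquad b_I(\kappa_n)=e^{h_n(I)/2}.\tag{6}$$

If $H_I+r(I)<0$ for some $I$, then Fact 2.4, (6) and (5) with $\varphi=0$ give $\mathbb EF(O_U,\sigma_n)\to0$. So suppose that $H_I+r(I)\ge0$ for all $I$. The family of *tight* sets is
$$\mathcal L=\{I\subseteq[k]:H_I+r(I)=0\}.$$

Let $(Z_I)_{I\in\mathcal L}$ be centred Gaussian with covariance $V_{IJ}$. Let $Q$ be the event that $Z_I<z(I)$ for every nonempty $I\in\mathcal L$, and put $p=\mathbb P(Q)$. For each $a\in\mathfrak h$, let $G_a$ be centred and jointly Gaussian with the $Z_I$, with
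$$\operatorname{Var}G_a=\operatorname{Tr}\sigma a^2,\qquad\operatorname{Cov}(Z_I,G_a)=\operatorname{Tr}aD_I .$$

**Theorem 4.1.** Consider an iid decoupling problem with $H_I+r(I)\ge0$ for all $I$. Assume that every nonempty tight set has $V_{II}>0$ or $z(I)\ne0$. Then there is a unique normal functional $\Gamma$ on $\mathcal M$ with
$$\Gamma(W(a))=\mathbb E\big[1_Q\,e^{iG_a}\big]\qquad(a\in\mathfrak h).$$
It satisfies $0\le\Gamma\le\Omega$ and $\operatorname{Tr}\Gamma=p$. As $n\to\infty$,
$$\mathbb E_U\,\Delta\Big((O_U,\sigma_n),\ \big(\Gamma\oplus(1-p),\,\Omega\oplus0\big)\Big)\longrightarrow0 .$$

The covariance $V$ may be singular, the tight sets need not be nested, and the spectrum of $\sigma$ may be degenerate.

### 4.2 Commuting Modular Flows

The operators $\iota_I$ do not commute, so we cannot project onto $Q$ directly. For tight sets, however, they generate commuting flows of pure states.

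**Lemma 4.2.** There are $m\ge0$, vectors $e_I$ ($I\in\mathcal L$) spanning $\mathbb R^m$, and unit vectors $\psi_t\in XYP$ ($t\in\mathbb R^m$) with the following properties. The map $t\mapsto\psi_t$ is a finite sum of exponentials $e^{it\cdot x}$, $x\in\mathbb R^m$, with vector coefficients. We have $\psi_0=\psi$ and $\psi_t^Y=\sigma$. For $I\in\mathcal L$, the spectrum of $\psi_t^{X_IY}$ does not depend on $t$, and
$$\psi_{t+ue_I}=e^{iuH_I}\,\sigma^{-iu}\big(\psi_t^{X_IY}\big)^{iu}\psi_t\qquad(u\in\mathbb C).\tag{7}$$

**Proof.** The function $H_I+r(I)$ is nonnegative, and it is submodular by strong subadditivity. Hence $\mathcal L$ is closed under unions and intersections, and
$$H_I+H_J=H_{I\cup J}+H_{I\cap J}\qquad(I,J\in\mathcal L).\tag{8}$$

For real $u$, define the flow $\mathcal I_I^u(\varphi)=(\varphi^{X_IY})^{iu}\varphi$, as in [16]. It fixes the marginal on $X_JY$ when $J\subseteq I$, and conjugates it by a unitary when $J\supseteq I$. Consequently, for $I\subseteq J$, both $\mathcal I_I^u\mathcal I_J^w$ and $\mathcal I_J^w\mathcal I_I^u$ send $\varphi$ to $(\varphi^{X_IY})^{iu}(\varphi^{X_JY})^{iw}\varphi$. So flows of nested sets commute.

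Let $\mathcal S$ be the set of unit vectors whose marginals on $X_IY$, $I\in\mathcal L$, have the same spectra as those of $\psi$. By (8), Fact 2.2 applies to every $\varphi\in\mathcal S$ with $A=X_{I\setminus J}$, $B=X_{I\cap J}Y$ and $C=X_{J\setminus I}$. It gives
$$\mathcal I_{I\cap J}^{-u}\,\mathcal I_I^u=\mathcal I_J^{-u}\,\mathcal I_{I\cup J}^u\quad\text{on }\mathcal S,\tag{9}$$
because both sides act on $\varphi$ as $\bigoplus_j(\alpha_j^{B_j^L})^{-iu}\alpha_j^{iu}$. Thus, on $\mathcal S$, the map $\mathcal I_I^u$ is a product of flows of sets comparable with $J$. It therefore preserves the spectrum on $X_JY$. As $J\in\mathcal L$ was arbitrary, the flows preserve $\mathcal S$.

Take a maximal chain $\emptyset=C_0\subset\dots\subset C_m$ in $\mathcal L$. Every $I\in\mathcal L$ is a union of blocks $C_j\setminus C_{j-1}$, since $(I\cap C_j)\cup C_{j-1}$ must equal $C_{j-1}$ or $C_j$. Let $e_I\in\{0,1\}^m$ record these blocks, and set
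$$\psi_t=\prod_{j=1}^m\Big(e^{it_j(H_{C_j}-H_{C_{j-1}})}\,\mathcal I_{C_{j-1}}^{-t_j}\mathcal I_{C_j}^{t_j}\Big)(\psi).$$
The factors commute. If the flows of larger sets are applied first, each one acts by a power of a marginal of $\tau$ itself. This shows that $\psi_t$ is a finite sum of exponentials.

If block $j$ lies in $I$, then (8) and (9) let us replace the pair $(C_{j-1},C_j)$ by $(I\cap C_{j-1},I\cap C_j)$. For the other blocks, $I\cap C_{j-1}=I\cap C_j$. The product in direction $e_I$ therefore telescopes to $e^{iuH_I}\mathcal I_\emptyset^{-u}\mathcal I_I^u$. This proves (7) for real $u$, and both sides are entire in $u$. $\square$

Write the derivative of $\psi_t$ at $0$ in direction $u\in\mathbb R^m$ as $i\xi_u$, and put $D_u=\operatorname{Tr}_{XP}|\xi_u\rangle\langle\psi|$. By (7), $\xi_{e_I}=\iota_I\psi$ and $D_{e_I}=D_I$. So every $D_u$ is Hermitian and traceless.

Equation (7) and the constancy of the spectra also give $\langle\psi_t|\nabla\psi_t\rangle=0$ for all $t$. Differentiating shows that $\langle\xi_u|\xi_w\rangle$ is symmetric, hence real. Write it as $u\cdot\Sigma w$. We may then take $Z_I=e_I\cdot Z$ with $Z\sim N(0,\Sigma)$, and regard $Q$ as the open polyhedron of those $x\in\mathbb R^m$ with $e_I\cdot x<z(I)$ for all nonempty $I\in\mathcal L$.

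For $\mu(s,t)=\operatorname{Tr}_{XP}|\psi_t\rangle\langle\psi_s|$, Taylor expansion gives
$$\begin{aligned}\mu(s,t)&=\sigma+iD_{t-s}+O(|s|^2+|t|^2),\\ \operatorname{Tr}\mu(s,t)&=1-\tfrac12(t-s)\cdot\Sigma(t-s)+O(|s|^3+|t|^3).\end{aligned}\tag{10}$$

### 4.3 Splitting the State

Expand $\psi_{t/\sqrt n}^{\otimes n}=\sum_xe^{it\cdot x}\chi_x$, a finite sum. For any function $f$ on $\mathbb R^m$ define
$$\Psi_n[f]=\sum_xf(x)\chi_x .$$
In particular $\Psi_n[1]=\psi^{\otimes n}$. Let $\mathcal C$ be the algebra of real functions that are a constant plus an element of $C_c^\infty(\mathbb R^m)$. Each $f\in\mathcal C$ can be written as $f(x)=\int e^{it\cdot x}\hat f(dt)$ with $\hat f$ a finite measure, and then
$$\Psi_n[f]=\int\psi_{t/\sqrt n}^{\otimes n}\,\hat f(dt).$$

**Lemma 4.3.** Let $f\in C_c^\infty(\mathbb R^m)$.

(a) If $\operatorname{supp}f\subset Q$, then $\mathsf g(\Psi_n[f]\otimes\kappa_n)\to0$.

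(b) If $I\ne\emptyset$ is tight and $\operatorname{supp}f\subset\{e_I\cdot x>z(I)\}$, then $b_I(\Psi_n[f]\otimes\kappa_n)\to0$.

**Proof.** Let $I\neq\emptyset$ be tight. Taking $iu=\mp\frac12$ in (7) gives, for every real $t$,
$$g_I\big(\Psi_n[e^{it\cdot x-\sqrt n\,e_I\cdot x/2}]\big)=e^{-nH_I/2},\qquad b_I\big(\Psi_n[e^{it\cdot x+\sqrt n\,e_I\cdot x/2}]\big)=e^{nH_I/2}.$$

In case (a), $e_I\cdot x\le z(I)-\delta$ on $\operatorname{supp}f$ for some $\delta>0$. Put $f_n=f\,e^{\sqrt n\,e_I\cdot x/2}$. Cauchy–Schwarz bounds $\|\hat f_n\|_1$ by a Sobolev norm:
$$\|\hat f_n\|_1\le C\|f_n\|_{H^m}\le C'n^{m/2}e^{\sqrt n(z(I)-\delta)/2}.$$
Now $\Psi_n[f]=\int\Psi_n[e^{it\cdot x-\sqrt n\,e_I\cdot x/2}]\,\hat f_n(dt)$. The triangle inequality, (6) and tightness give
$$g_I(\Psi_n[f]\otimes\kappa_n)\le e^{-\delta\sqrt n/2+o(\sqrt n)}.$$
Reversing the sign of the exponent in $f_n$ proves (b) in the same way.

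It remains to treat the sets $I\notin\mathcal L$ in (a). For fixed $t$, the conditional entropy of $\psi_{t/\sqrt n}$ tends to $H_I$, and $H_I+r(I)>0$. By Fact 2.4 and (6), $\mathsf g_I(\psi_{t/\sqrt n}^{\otimes n}\otimes\kappa_n)\to0$. This quantity is at most $1$. So dominated convergence gives $\mathsf g_I(\Psi_n[f]\otimes\kappa_n)\to0$. $\square$

### 4.4 The Limit of the Deterministic Part

For $f,f'\in\mathcal C$, put $K_n[f,f']=\operatorname{Tr}_{X^nP^n}|\Psi_n[f]\rangle\langle\Psi_n[f']|$. Write $\|f\|_Z^2=\mathbb Ef(Z)^2$.

**Lemma 4.4.** For $f\in\mathcal C$ there is a normal functional $\Gamma[f]$ with $\Gamma[f](W(a))=\mathbb E[f(Z)e^{iG_a}]$. For $f,f'\in\mathcal C$:

(a) $\|\Psi_n[f]\|\to\|f\|_Z$;

(b) $\|K_n[f,f']-K_n[ff',1]\|_1\to0$;

(c) $\Delta\big((K_n[f,1],\sigma^{\otimes n}),(\Gamma[f],\Omega)\big)\to0$.

**Proof.** Put $\mu_n(s,t)=\mu(s/\sqrt n,t/\sqrt n)^{\otimes n}$. By (10), $\operatorname{Tr}\mu_n(s,t)\to e^{-(t-s)\cdot\Sigma(t-s)/2}$. Dominated convergence proves (a).

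*Proof of (b).* Both $\psi_s$ and $\psi_t$ purify $\sigma$, so $\mu(s,t)=\sigma^{1/2}C\sigma^{1/2}$ for a contraction $C$. Hence $\|\mu_n(s,t)\|_{\sigma^{\otimes n}}\le1$. We have $\langle\sigma,x\rangle_\sigma=\operatorname{Tr}x$. With $u=t-s$ and $u'=t'-s'$, (10) therefore gives
$$\langle\mu_n(s,t),\mu_n(s',t')\rangle_{\sigma^{\otimes n}}\to\exp\big(-\tfrac12u\cdot\Sigma u-\tfrac12u'\cdot\Sigma u'+\langle D_u,D_{u'}\rangle_\sigma\big).\tag{11}$$
The limit depends only on $u$ and $u'$, so $\|\mu_n(s,t)-\mu_n(0,t-s)\|_{\sigma^{\otimes n}}\to0$. Integrate against $\hat f(dt)\overline{\hat f'(ds)}$. Since $f'$ is real, the measure induced on $t-s$ is $\hat f*\hat f'=\widehat{ff'}$. This proves (b).

*Construction of $\Gamma[f]$.* Let $a_u=\sigma^{-1/2}D_u\sigma^{-1/2}\in\mathfrak h$. Viewing vectors as matrices with rows indexed by $Y$, we have $D_u=\xi_u\psi^\dagger$ and $\sigma=\psi\psi^\dagger$. Hence
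$$\operatorname{Tr}\sigma a_u^2=\operatorname{Tr}D_u\sigma^{-1}D_u\le\|\xi_u\|^2=u\cdot\Sigma u.$$
So the operator
$$B=\int e^{-\frac12(u\cdot\Sigma u-\operatorname{Tr}\sigma a_u^2)}\,W(a_u)\,\hat f(du)$$
is bounded. Put $\Gamma[f]=\Omega^{1/2}B\Omega^{1/2}$. By (2),
$$\Gamma[f](W(a))=\int\exp\big(-\tfrac12u\cdot\Sigma u-\operatorname{Tr}aD_u-\tfrac12\operatorname{Tr}\sigma a^2\big)\hat f(du)=\mathbb E[f(Z)e^{iG_a}].$$
Abbreviate $x_n=K_n[f,1]$ and $x=\Gamma[f]$. Comparing (2) with (11) gives
$$\|x_n\|_{\sigma^{\otimes n}}\to\|x\|_\Omega.\tag{12}$$

We prove (c) in four steps.

*Step 1: convergence of expectations.* Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences generated by the sequences $\big((e^{ia/\sqrt n})^{\otimes n}\big)_n$, $a\in\mathfrak h$. For a polynomial $w=(w_n)$ in these generators, let $\theta(w)$ be the same polynomial in the $W(a)$. Expanding each tensor factor to order $1/n$, and using (10), gives
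$$\operatorname{Tr}[\sigma^{\otimes n}w_n]\to\Omega(\theta(w)),\qquad\operatorname{Tr}[x_nw_n]\to x(\theta(w)).\tag{13}$$
Apply the first limit to $y^\dagger w^\dagger wy$ for polynomials $y$. Since $\Omega$ is faithful, this gives $\|\theta(w)\|\le\sup_n\|w_n\|$. Thus $\theta$ extends to a $*$-homomorphism of $\mathfrak A$ onto a weakly dense $C^*$-subalgebra of $\mathcal M$. The norms $\|x_n\|_1$ are bounded, so (13) holds on all of $\mathfrak A$.

*Step 2: truncation.* Take an increasing sequence of finite dimensional unital subalgebras of $\mathcal M$ with weakly dense union. Each is generated by a finite partition of the classical space and by the matrices on finitely many number states. These algebras are invariant under the modular group of $\Omega$. Their $\Omega$-preserving conditional expectations are therefore orthogonal projections for the norm $\|\Omega^{1/4}(\cdot)\Omega^{1/4}\|_2$, and they converge strongly to the identity. Given $\delta>0$, we can choose such an algebra $\mathcal N$, with conditional expectation $\mathcal E$, for which
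$$\|x-x\circ\mathcal E\|_\Omega^2=\|x\|_\Omega^2-\|x|_{\mathcal N}\|^2_{\Omega|_{\mathcal N}}\le\delta^2.\tag{14}$$

*Step 3: the forward channel.* Let $e^j_{\alpha\beta}$ be matrix units of $\mathcal N$, where $j$ labels the simple summands. The row $(e^j_{\alpha1})_{j,\alpha}$ is a contraction. By Kaplansky's density theorem, it is a strong$^*$ limit of row contractions over $\theta(\mathfrak A)$. Each of these lifts to a row contraction $(w^j_\alpha)$ over $\mathfrak A$.

The map $e^j_{\alpha\beta}\mapsto w^j_{\alpha,n}(w^j_{\beta,n})^\dagger$ is completely positive and subunital. Make it unital by adding $\Omega(\cdot)$ times its defect at the identity. Its dual is a channel from $Y^n$ to $\mathcal N$. By (13) and a diagonal argument over the approximating rows, we obtain channels $\Lambda_n$ with
$$\Lambda_nx_n\to x|_{\mathcal N},\qquad\Lambda_n\sigma^{\otimes n}\to\Omega|_{\mathcal N}.$$
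Composing with $\mathcal E$ converts $(x_n,\sigma^{\otimes n})$ into $(x,\Omega)$ with error at most $\delta+o(1)$, by (14).

*Step 4: the reverse channel.* Restrict to $\mathcal N$, and then apply the Petz channel $\mathcal R_n$ of $\Lambda_n$ and $\sigma^{\otimes n}$. It maps $\Lambda_n\sigma^{\otimes n}$ to $\sigma^{\otimes n}$. As $\mathcal N$ is finite dimensional and $\Omega|_{\mathcal N}$ is faithful,
$$\|\Lambda_nx_n\|_{\Lambda_n\sigma^{\otimes n}}\to\|x|_{\mathcal N}\|_{\Omega|_{\mathcal N}}.$$
Fact 2.3, (12) and (14) now give $\limsup\|x_n-\mathcal R_n\Lambda_nx_n\|_1\le\delta$. So this channel converts $(x,\Omega)$ into $(x_n,\sigma^{\otimes n})$ with error at most $\delta+o(1)$. Since $\delta$ is arbitrary, (c) follows. $\square$

### 4.5 Proof of Theorem 4.1

We have $\|K_n[f,1]\|_1\le\|\Psi_n[f]\|$, so Lemma 4.4 gives $\|\Gamma[f]\|_1\le\|f\|_Z$. Hence $f\mapsto\Gamma[f]$ extends to all square integrable functions of $Z$. Put $\Gamma=\Gamma[1_Q]$. Uniqueness holds because the $W(a)$ span a weakly dense subspace of $\mathcal M$.

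Since $K_n[f,f]\ge0$, Lemma 4.4(b,c) gives $\Gamma[f^2]\ge0$ for $f\in\mathcal C$. Let $f\to1_Q$ with $0\le f\le1$. Then $\Gamma=\lim\Gamma[f^2]\ge0$ and $\Omega-\Gamma=\lim\Gamma[(1-f)^2]\ge0$.

Fix $0<\eta<1$. By the non-degeneracy assumption, each hyperplane $e_I\cdot x=z(I)$ with $\emptyset\ne I\in\mathcal L$ has probability zero. So we can choose $f,f_I\in C_c^\infty$ with values in $[0,1]$, supported in $Q$ and in $\{e_I\cdot x>z(I)\}$ respectively, such that
$$\|f-1_Q\|_Z\le\eta,\qquad\Big\|\sum_If_I-1_{Q^c}\Big\|_Z\le\eta.$$
Apply Theorem 3.1 to
$$\varphi=\Psi_n[f]\otimes\kappa_n,\qquad\chi=\Psi_n[1-f]\otimes\kappa_n.$$
Lemmas 4.3 and 4.4(a) give
$$\mathsf g(\varphi)\to0,\qquad\limsup\mathsf b(\chi)\le2\eta.\tag{15}$$

Let $\alpha_n=K_n[f,f]\otimes\pi$ be the marginal of $\varphi$ on the output system, and let $\beta_n\ge0$ be that of $\chi$. Then
$$\sigma_n-\beta_n-\alpha_n=\big(K_n[f,1-f]+K_n[1-f,f]\big)\otimes\pi.$$
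By Lemma 4.4(a,b), its trace norm is at most $2\|f(1-f)\|_Z+o(1)\le2\eta+o(1)$. Together with (3), (4) and (15), this gives
$$\mathbb E\|O_U-\alpha_n-S_U\|_1\le2\eta+o(1),\qquad\mathbb EF(S_U,\sigma_n)\le2\eta+o(1).\tag{16}$$
It also gives $\operatorname{Tr}T\alpha_n\le\operatorname{Tr}T\sigma_n+2\eta+o(1)$, uniformly over projectors $T$.

We now compare $(O_U,\sigma_n)$ with $(\alpha_n\oplus(1-\operatorname{Tr}\alpha_n),\sigma_n\oplus0)$. Since $\operatorname{Tr}O_U=1$, (16) shows that $\operatorname{Tr}S_U$ is within $2\eta+o(1)$ of $1-\operatorname{Tr}\alpha_n$ on average.

* Starting from the second pair, keep the first summand and replace the second by $S_U/\operatorname{Tr}S_U$ (by any state if $S_U=0$). By (16), the mean error is $O(\eta)+o(1)$.
* Starting from the first pair, apply $y\mapsto(1-T_U)y(1-T_U)\oplus\operatorname{Tr}T_Uy$, with $T_U$ from Fact 2.1. The quantities $\operatorname{Tr}(1-T_U)S_U$, $\operatorname{Tr}T_U\sigma_n$ and $\operatorname{Tr}T_U\alpha_n$ all have mean $O(\eta)+o(1)$. By the gentle measurement lemma, the mean error is $O(\sqrt\eta)+o(1)$.

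The factor $\pi$ can be discarded or appended. So Lemma 4.4(b,c) gives
$$\limsup\Delta\big((\alpha_n,\sigma_n),(\Gamma,\Omega)\big)\le\|f^2-1_Q\|_Z\le2\eta.\tag{17}$$
Extend the channels in (17) by the identity on the second summand. The triangle inequality bounds the upper limit of the mean Le Cam distance in the theorem by $O(\sqrt\eta)$. Letting $\eta\to0$ completes the proof. $\square$

## 5 Applications

Throughout this section, the hypotheses of Theorem 4.1 are in force.

### 5.1 Error Measures and Optimality

Call a channel *covariant* if each $A_i$ carries an irreducible unitary representation of a finite group, such that conjugating the input by a product of these unitaries conjugates the output by a unitary. Local partial traces are covariant under Weyl operators.

**Corollary 5.1.** Let $\mathcal D$ be a function of pairs of states that is monotone under channels and uniformly continuous in trace norm, with a modulus independent of the system. Then, in probability,
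$$\mathcal D(O_U,\sigma_n)\to\mathcal D\big(\Gamma\oplus(1-p),\Omega\oplus0\big).$$
In particular,
$$\tfrac12\|O_U-\sigma_n\|_1\to1-p,\qquad F(O_U,\sigma_n)\to F(\Gamma,\Omega).$$
If the channels are covariant, then *every* sequence of product unitaries $U_n$ satisfies
$$\liminf\tfrac12\|O_{U_n}-\sigma_n\|_1\ge1-p,\qquad\limsup F(O_{U_n},\sigma_n)\le F(\Gamma,\Omega).$$

**Proof.** The first claim follows by using the channels of Theorem 4.1 in both directions. For the trace distance, use $\Gamma\le\Omega$.

For the last claim, follow $U_n$ by independent uniformly random group elements. This yields independent 1-designs. It changes neither error, because the output unitaries fix the image of the maximally mixed state. Apply (5) to the splitting of Section 4.5, use (15) and (17), and let $\eta\to0$. $\square$

The next statement identifies when the oscillators matter. Let
$$\gamma=\mathbb P\big(Q\mid(G_a)_{a\in\mathfrak h_0}\big)$$
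be the probability of $Q$ conditioned on the classical variables.

**Proposition 5.2.** We have $p\le F(\Gamma,\Omega)\le\mathbb E\sqrt\gamma$. Equality holds on the right if $[D_I,\sigma]=0$ for all tight $I$. If there is exactly one nonempty tight set $I$ and $[D_I,\sigma]\ne0$, then the right inequality is strict.

**Proof.** The left inequality follows from $\Gamma\le\Omega$.

Decompose over the value $y$ of the classical variables. The density of $\Gamma$ is $\gamma(y)\Gamma_y$, where $\Gamma_y$ is a state of the oscillators, and the density of $\Omega$ is the thermal state $\Omega_{\rm th}$. Hence
$$F(\Gamma,\Omega)=\mathbb E\big[\sqrt{\gamma(y)}\,F(\Gamma_y,\Omega_{\rm th})\big]\le\mathbb E\sqrt\gamma,$$
with equality exactly when $\Gamma=\gamma\Omega$. If all tight $D_I$ commute with $\sigma$, then $\operatorname{Tr}aD_I=\operatorname{Tr}a_0D_I$. In that case $\Gamma$ and $\gamma\Omega$ agree on every $W(a)$.

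In the last case, let $a\ne0$ be the off-block-diagonal part of $D_I$. Since $D_I\neq0$, we have $V_{II}>0$. If $\Gamma=\gamma\Omega$, then $\Gamma(W(sa))=p\,e^{-s^2\operatorname{Tr}\sigma a^2/2}$ has derivative zero at $s=0$. But this derivative equals
$$i\,\mathbb E[1_QG_a]=i\,\frac{\operatorname{Tr}a^2}{V_{II}}\,\mathbb E\big[Z_I1_{\{Z_I<z(I)\}}\big]\ne0.\qquad\square$$

Strict inequality already occurs for one sender holding a bit correlated with a qubit. Let $\tau=\sum_{x=0,1}p_x|x\rangle\langle x|\otimes\phi_x$, where $p_0\ne p_1$ are positive and the pure states $\phi_0,\phi_1$ are neither equal nor orthogonal. Then
$$[D_{\{1\}},\sigma]=p_0p_1\log(p_0/p_1)\,[\phi_0,\phi_1]\ne0.$$
At the boundary rate for this source, the limiting purified distance strictly exceeds the value given by the classical Gaussian variables.

### 5.2 The Multiple Access Channel

Let $\mathcal T$ be complementary to a $k$-sender quantum multiple access channel. Sender $i$ has a message of dimension $q_i$ and shares a maximally entangled state of dimension $e_i'$ with the receiver, where $q_ie_i'\le|A_i|^n$. She embeds both systems in $A_i^n$ and applies $U_i$. This is case 2 of Section 4.1. The $H_I$ are the conditional coherent informations for maximally mixed inputs.

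**Corollary 5.3.** For these random codes, the mean entanglement fidelity of the optimal simultaneous decoder has lower limit at least $p$.

**Proof.** Assume $p>0$. By (16), $O_U$ is close to $\alpha_n+S_U\ge\alpha_n$, and $\alpha_n$ is a product operator that is maximally mixed on the references. Hence
$$\mathbb EF(O_U,\alpha_n/\operatorname{Tr}\alpha_n)^2\ge\operatorname{Tr}\alpha_n-O(\sqrt\eta)-o(1).$$
The receiver holds a purification of $O_U$, so Uhlmann's theorem gives a decoder with at least this entanglement fidelity. Finally, $\operatorname{Tr}\alpha_n\to\|f\|_Z^2$, which tends to $p$ as $\eta\to0$. $\square$

## 6 Conclusion and Open Problems

Near a non-degenerate boundary point, the iid output of multi-sender decoupling is described by the covariances $V_{IJ}$, the operators $D_I$ of the tight sets, and the ideal marginal $\sigma$. This description fixes the second-order behaviour of all uniformly continuous distinguishability measures at once.

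Several questions remain. Theorem 4.1 gives no rate of convergence, and our bounds are not designed to improve error exponents. When a tight set has $V_{II}=0$ and $z(I)=0$, rate terms below $\sqrt n$ can matter. Optimality over all local unitaries is proved only for covariant channels. Corollary 5.3 is an inner bound for maximally mixed inputs, and we prove no converse for general multiple access codes.
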